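# Sharp worst-case rates for influence-function cross-validation of SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $t$-fold cross-validation (CV) of a support vector machine (SVM) can be approximated from one fit by smoothing the hinge loss and expanding the solution in influence functions up to order $r$. We determine how accurate this method can be when the smoothing is any convex $C^{r+1}$ loss chosen independently of the sample. The regularization parameter $\lambda\in(0,1/2)$ is fixed, and the error is the worst case over samples, equal partitions and 1-Lipschitz validation losses. With Taylor coefficients, the optimal error is of order $t^{-r/(2r-1)}$, a rate that deteriorates as $r$ grows. With arbitrary sample-independent coefficients, it is of order $1/\sqrt{t(t+\log r)}$. Hence the rate $1/(tr)$ proposed by Liu and Liao is unattainable, and the order must be exponential in $t$ before the rate $1/t$ improves. For accuracy $\epsilon$, the least possible value of $t+r$ is of order $1/\epsilon$.

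**Keywords:** Cross-validation; Influence function; Smoothing; Granularity selection; Lower bound

## 1. Introduction

The number of folds $t$ fixes the granularity of cross-validation (CV), and also its cost, since the learner is trained $t$ times. One way to avoid retraining is to regard the removal of a fold as a perturbation of the empirical distribution and to expand the solution in influence functions. This was done for kernel regression by Debruyne, Hubert and Suykens [6], and for general $t$-fold CV of kernel methods in [10,12]. For smooth objectives, error bounds are available at first and higher orders [8,15]. Their constants depend on derivatives of the loss, which the hinge loss of the support vector machine (SVM) does not have.

Liu and Liao [11] therefore replace the hinge loss by a Huber loss of width $\delta$ and expand to order $r$. Their Theorem 2 bounds the discrepancy between exact and approximate CV by

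$$\frac{\delta}{2}+\frac{1}{\lambda(r+1)(t-1)}, \tag{1}$$

with no condition on the sample or the partition. From (1) they derive a granularity criterion under which $t$ and $r$ of order $\epsilon^{-1/2}$ give accuracy $\epsilon$. The criterion rests on the idea that a higher order can substitute for more folds.

Particular approximations are known to suffer at a kink. The closest result is due to Wilson, Kasy and Mackey [15], who show that the first-order leave-one-out approximation can have error of order $1/n$, instead of $1/n^2$, for the Lasso penalty and a Huber-type version of it. Wang et al. [14] derive leave-one-out formulas for SVM by letting a smoothing width tend to zero. Samakhoana and Grimmer [13] find the smoothings that best balance uniform error against curvature. These works leave open whether some smoothing, or some other combination of high-order terms, achieves a bound like (1).

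In this paper, we answer this question with matching upper and lower bounds. We fix $\lambda\in(0,1/2)$, allow every sample-independent convex $C^{r+1}$ loss, and take the worst case over samples, partitions and Lipschitz validation losses. The optimal error is of order $t^{-r/(2r-1)}$ for the Taylor expansion, and $1/\sqrt{t(t+\log r)}$ for general linear combinations of influence functions. The constants do not depend on $t$ or $r$, and the lower bounds use only linear kernels in dimension at most two. The main difficulty is that the loss is arbitrary and may have very small high derivatives. We show that the optimization itself creates the high frequencies that obstruct extrapolation.

Section 2 defines the approximations and their error. Section 3 treats smoothing and the Taylor expansion. Section 4 treats general coefficients and the choice of granularity, and Section 5 concludes. The proofs are in the Appendix.

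## 2. Preliminaries and notations

Let $K$ be a kernel with $K(\mathbf x,\mathbf x)\le1$ and feature map $\Phi$. We represent a labeled point $(\mathbf x,y)$ by $z=y\Phi(\mathbf x)$, so that $\|z\|\le1$ and the margin $yf(\mathbf x)$ equals $\langle f,z\rangle$. For a convex loss $\ell:\mathbb R\to\mathbb R$ and a probability measure $\mu$ on the unit ball, put

$$f^\ell_\mu=\arg\min_f\int\ell(\langle f,z\rangle)\,d\mu(z)+\lambda\|f\|^2 .$$

For the hinge loss $\max(0,1-m)$ we write $f^{\rm svm}_\mu$. The point mass at $z$ is denoted by $\delta_z$.

Let a sample $S$ of size $n$ be split into $t\ge2$ equal folds $S_1,\dots,S_t$, and let $P_S$ be its empirical distribution. The removal of $S_i$ is described by the path

$$f_i(u)=f^\ell_{(1-u)P_S+uP_{S\setminus S_i}},\qquad 0\le u\le1 .$$

The derivative $f_i^{(s)}(0)$ is $(-1/(t-1))^s$ times the $s$th influence function at $P_S$ in the direction $P_{S_i}$.

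**Definition 1.** A *scheme of order* $r\ge1$ is a pair $(\ell,Q)$, where $\ell$ is a convex $C^{r+1}$ function and $Q(x)=\sum_{s=0}^rc_sx^s$ is a real polynomial with $c_0=1$. The pair may depend on $\lambda,t,r$, but not on the sample or its size. The scheme approximates $f^{\rm svm}_{P_{S\setminus S_i}}$ by

$$\hat f_i=\sum_{s=0}^rc_sf_i^{(s)}(0).$$

It is a *Taylor scheme* if $c_s=1/s!$ for all $s\le r$. Its *discrepancy* is

$$\mathcal E(\ell,Q)=\sup\left|\frac1n\sum_{i=1}^t\sum_{z\in S_i}\Big[V(\langle\hat f_i,z\rangle)-V(\langle f^{\rm svm}_{P_{S\setminus S_i}},z\rangle)\Big]\right|,$$

where the supremum is over kernels, samples of any size divisible by $t$, equal partitions and 1-Lipschitz validation losses $V$.

The bound (1) is stated for the 0–1 validation loss, but its proof treats that loss as 1-Lipschitz. Definition 1 makes this property an assumption. We return to the 0–1 loss in Proposition 1.

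If $\lambda\ge1/2$, the linear loss $1-m$ has the same minimizers as the hinge loss, and its first-order expansion is exact. We therefore assume $0<\lambda<1/2$. Positive constants $c,C$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\lambda$ and may change from line to line.

## 3. Approximate cross-validation of SVM with smooth losses

### 3.1. Smooth losses

Definition 1 does not require $\ell$ to resemble the hinge loss, but accuracy forces it to. Write

$$\varphi=-\ell',\qquad \Lambda=2\lambda,\qquad y_1=\frac{2+\Lambda}{3},\qquad y_2=\frac{1+2\Lambda}{3},$$

so that $\Lambda<y_2<y_1<1$.

**Lemma 1.** *Suppose that $\mathcal E(\ell,Q)\le E$, where $E>0$ is sufficiently small in terms of $\lambda$. Then $\varphi=1+O(E)$ on $[-1/3,1-CE]$. Moreover, there are points $m_1<m_2$ with*

$$\varphi(m_j)=y_j,\qquad m_j=1+O(E),\qquad m_2-m_1=O(E^2).$$

Thus a scheme with error $E$ must turn the corner of the hinge within a window of width $O(E^2)$. For the upper bounds we use the softplus loss

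$$\ell_\delta(m)=\delta\log\big(1+e^{(1-m)/\delta}\big). \tag{2}$$

### 3.2. Approximate cross-validation with Taylor expansion

**Theorem 1.** *Let $0<\lambda<1/2$. For all $t\ge2$ and $r\ge1$, every Taylor scheme of order $r$ satisfies*

$$\mathcal E(\ell,Q)\ge c\,t^{-r/(2r-1)} .$$

*With a suitable softplus loss, the Taylor scheme of order $r$ satisfies $\mathcal E(\ell,Q)\le(11/\lambda)\,t^{-r/(2r-1)}$.*

The optimal rates for $r=1,2,3,\dots$ are $t^{-1},t^{-2/3},t^{-3/5},\dots$, and the exponents tend to $-1/2$. Each additional term requires a wider smoothing to keep it under control, and the wider smoothing increases the bias.

The Huber loss of [11] has $\varphi(m)=\min\{1,\max\{0,(1+\delta-m)/(2\delta)\}\}$. It is only piecewise smooth, so Theorem 1 does not cover it. A direct argument does.

**Proposition 1.** *Let $0<\lambda<1/2$, $0<\delta\le1/2$, $t\ge2$ and $r\ge1$. Consider the order-$r$ Taylor approximation with the Huber loss, on samples where its derivatives exist. Its discrepancy is at least $c(\sqrt\delta+1/t)$. With the 0–1 validation loss, its worst-case discrepancy is at least $1-2\lambda$.*

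Hence (1) is false in general, both as stated and for Lipschitz validation losses.

## 4. Granularity selection

A divergent Taylor series can often be resummed, so Theorem 1 does not yet show that high-order influence functions are of little use. The next theorem determines what any linear resummation can gain.

**Theorem 2.** *Let $0<\lambda<1/2$. For all $t\ge2$ and $r\ge1$,*

$$\frac{c}{\sqrt{t(t+\log r)}}\le\inf_{(\ell,Q)}\mathcal E(\ell,Q)\le\frac{C}{\sqrt{t(t+\log r)}},$$

*where the infimum is over all schemes of order $r$.*

For $\log r\le t$, the upper bound is attained by $Q=1$, which uses no influence function and reflects only the stability of regularized learning [4]. For $\log r>t$, it is attained by the softplus loss and a conformal change of variable, a classical method of analytic continuation (see [5] and [2, Section 2.2]).

The lower bound has three ingredients. First, Lemma 1 confines the corner to a width $\Delta$ of order $E^2$. Second, varying the mass of the points at the corner exposes all powers of $\varphi$, and polynomials in $\varphi$ resolve arbitrarily fine scales. This forces the multiplier $Q(\mathrm i\rho\omega)$, where $\rho$ is of order $1/t$, to grow no faster than $e^{C\Delta|\omega|}$ times a polynomial factor. Third, a degree-$r$ multiplier with this growth can extrapolate only over a distance $O(E+\Delta\log(er))$. The logarithm is akin to the one in polynomial approximation with weight $e^{-|x|}$; see [3].

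Following [11], we measure the cost of a choice of granularity by $t+r$.

**Corollary 1.** *Let $0<\lambda<1/2$ and $0<\epsilon<1$. A scheme with discrepancy at most $\epsilon$ exists only if $t(t+\log r)\ge c/\epsilon^2$, and one exists whenever $t(t+\log r)\ge C/\epsilon^2$. The least feasible value of $t+r$ is $\Theta(1/\epsilon)$, and this order is attained with $r=1$.*

The corollary follows from Theorem 2 and the inequality $(t+r)^2\ge t(t+\log r)$. Table 1 lists the resulting requirements. The criterion of [11] takes $r=t-2$ with $t$ of order $\epsilon^{-1/2}$. By Theorem 1, the best Taylor scheme with these parameters has discrepancy $\Theta(\epsilon^{1/4})$.

**Table 1.** Requirements for discrepancy at most $\epsilon$, with optimal smoothing.

| Coefficients | Given | Least value needed |
|---|---|---|
| Taylor | $r=1$ | $t=\Theta(\epsilon^{-1})$ |
| Taylor | any $r$ | $t=\Theta(\epsilon^{-2+1/r})$ |
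| Arbitrary | $t\le c/\epsilon$ | $\log r=\Theta(1/(t\epsilon^2))$ |

**Remark 1.** Like (1), our bounds concern guarantees valid for every sample and partition. The lower bounds use folds of different composition, and are not claimed for the average over random partitions. They also do not cover sample-dependent tuning or nonlinear corrections such as proximal Newton steps [15].

## 5. Conclusion

We have found the optimal worst-case error of linear influence-function approximations to the CV of SVM, over all sample-independent smooth convex losses. Higher Taylor orders give worse rates. Resummation improves on the rate $1/t$ only when the order is exponential in $t$. In this setting, accuracy has to be obtained by refining the granularity. The corresponding rates for random partitions remain open.

## Appendix

Appendix A proves the upper bounds. Appendices B–E prove the lower bounds, and Appendix F proves Proposition 1.

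### Appendix A: Proof of the upper bounds

The discrepancy is at most the supremum of $\|\hat f_i-f^{\rm svm}_{P_{S\setminus S_i}}\|$. Fix $i$, use the loss (2), and write $f(u)=f_i(u)$. Since $\ell_\delta$ exceeds the hinge loss by an amount in $[0,\delta]$, the point $f(1)$ minimizes the SVM objective to within $\delta$. Strong convexity gives

$$\|f(1)-f^{\rm svm}_{P_{S\setminus S_i}}\|\le\sqrt{\delta/\lambda}. \tag{3}$$

**Lemma 2.** *Let $R=\lambda\delta t/10$. The path $f$ extends holomorphically to the open $R$-neighborhood of $[0,1]$, and $\|f(u)-f(u_0)\|\le\delta/5$ whenever $u_0\in[0,1]$ and $|u-u_0|<R$.*

**Proof.** We compare the third derivative of the loss with the second, as in [1]. We have $(\log\ell_\delta'')'(m)=-\delta^{-1}\tanh((m-1)/(2\delta))$, and $|\tanh|\le1$ within distance $\pi/4$ of the real axis. Hence, for real $m$ and complex $|\zeta|\le\delta/5$,

$$\left|\frac{\ell_\delta''(m+\zeta)}{\ell_\delta''(m)}-1\right|\le e^{1/5}-1<\frac14,\qquad|\ell_\delta''(m+\zeta)|\le\frac5{16\delta}.$$

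We work in the complexified span of the sample and extend $\langle\cdot,z\rangle$ linearly. Put $\nu=P_{S\setminus S_i}-P_S$, which has total variation $2/t$, and put $\mu_u=P_S+u\nu$. Define

$$\Gamma(f,u)=2\lambda f+\int\ell_\delta'(\langle f,z\rangle)z\,d\mu_u .$$

Let $\mathbf H=\partial_f\Gamma(f(u_0),u_0)\succeq2\lambda\mathbf I$ and $\|v\|_{\mathbf H}^2=v^*\mathbf Hv$. Consider the map

$$v\mapsto v-\mathbf H^{-1}\Gamma(f(u_0)+v,u)$$

on the ball $\|v\|_{\mathbf H}\le\sqrt{2\lambda}\,\delta/5$, on which $\|v\|\le\delta/5$. By the Cauchy–Schwarz inequality, its derivative has $\mathbf H$-operator norm at most

$$\frac14+R\cdot\frac2t\cdot\frac5{16\delta}\cdot\frac1{2\lambda}<\frac12 .$$

Since $|\ell_\delta'|\le1$ on $\mathbb R$, its value at $0$ has $\mathbf H$-norm at most $2R/(t\sqrt{2\lambda})$, which is half the radius. So the map is a contraction of the ball. Its fixed point is holomorphic in $u$, being a uniform limit of holomorphic iterates. For $u\in[0,1]$ the fixed point is real, and it equals $f(u)-f(u_0)$ by strict convexity. The local extensions therefore agree on their overlaps. □

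Cauchy's estimates now give, for $s\ge1$ and $u\in[0,1]$,

$$\frac{\|f^{(s)}(u)\|}{s!}\le\frac{\delta}{5R^s},\qquad\|f(u)-f(0)\|\le\frac2{\lambda t}. \tag{4}$$

**Upper bound in Theorem 1.** Take $\delta=20\lambda^{-1}t^{-2r/(2r-1)}$. Then $R=2t^{-1/(2r-1)}$, so $R^{-s}\le2^{-s}t^{r/(2r-1)}$ for $s\le r$. By (3) and (4), the error is at most

$$\sum_{s=1}^r\frac{\delta}{5R^s}+\frac2{\lambda t}+\sqrt{\frac\delta\lambda}\le\frac{4+2+\sqrt{20}}{\lambda}\,t^{-r/(2r-1)}.\qquad\square$$

**Upper bound in Theorem 2.** The choice $Q=1$, $\delta=1/(\lambda t^2)$ has error at most $3/(\lambda t)$. This suffices if $\log r\le t$. Otherwise put

$$\delta=\frac{40}{\lambda t\log r},\qquad\beta=1-r^{-1/2},\qquad u(\zeta)=-\frac{2\log(1-\beta\zeta)}{\log r}.$$

Then $R=4/\log r$, $u(0)=0$ and $u(1)=1$. On the disc $|\zeta|\le1+r^{-1/2}/2$ we have $|\beta\zeta|\le1-r^{-1/2}/2$. Thus $-\log(1-\beta\zeta)$ has real part in $[-\log2,\frac12\log r+\log2]$ and imaginary part in $(-\pi/2,\pi/2)$, so $u(\zeta)$ is at distance less than $R$ from $[0,1]$. On this disc, $f(u(\zeta))-f(0)$ is holomorphic and bounded by $\delta/5+2/(\lambda t)\le14/(\lambda t)$.

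Let $\hat f_i$ be the degree-$r$ Taylor polynomial of $f(u(\zeta))$ at $0$, evaluated at $\zeta=1$. This is a scheme of order $r$, in which $c_s$ is the sum of the coefficients of $\zeta^0,\dots,\zeta^r$ in $u(\zeta)^s/s!$. By (3) and Cauchy's estimates, its error is at most

$$\frac{\sqrt{40}}{\lambda\sqrt{t\log r}}+\frac{28\sqrt r\,e^{-\sqrt r/4}}{\lambda t}\le\frac{C}{\sqrt{t\log r}}.\qquad\square$$

### Appendix B: Proof of Lemma 1

In Appendices B–E, we fix a scheme with $\mathcal E(\ell,Q)\le E$, where $E>0$ is smaller than a constant depending only on $\lambda$. If no such $E$ exists, both lower bounds hold trivially.

The folds may be replaced by arbitrary probability measures $\mu_1,\dots,\mu_t$ on the unit ball of $\mathbb R$ or $\mathbb R^2$, and the discrepancy remains at most $E$. To see this, approximate the $\mu_i$ weakly by empirical measures of a common size. The minimizers converge by strong convexity. Differentiating the stationarity equation

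$$\Lambda f=\int\varphi(\langle f,z\rangle)z\,d\mu \tag{5}$$

expresses $f_i^{(s)}(0)$, for $1\le s\le r$, as a polynomial in the inverse Hessian and in integrals of $\ell^{(j)}(\langle f,z\rangle)z^{\otimes j}$ with $j\le r+1$. These converge too, and hence so do the validation scores.

If all folds equal $\mu$, the paths are constant. Consequently

$$\left|\int\big[V(\langle f^\ell_\mu,z\rangle)-V(\langle f^{\rm svm}_\mu,z\rangle)\big]d\mu\right|\le E. \tag{6}$$

In dimension one, the choice $V(m)=m$ gives $|f^\ell_\mu-f^{\rm svm}_\mu|\le E/|\int z\,d\mu|$. From now on, any unassigned mass is placed at the origin.

**Location of the corner.** The measures

$$\Lambda\delta_1,\qquad\delta_1,\qquad\tfrac\Lambda4\delta_1,\qquad\tfrac{3\Lambda}4\delta_1+\tfrac\Lambda4\delta_{-1}$$

have SVM solutions $1,1,\frac14,\frac12$. Their smoothed solutions $v_1,\dots,v_4$ are within $O(E)$ of these values. By (5),

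$$\varphi(v_1)=v_1,\quad\varphi(v_2)=\Lambda v_2,\quad\varphi(v_3)=4v_3,\quad\varphi(-v_4)=3\varphi(v_4)-4v_4 .$$

Since $\varphi$ is nonincreasing and $v_3<v_4<v_1$, we get $\varphi(v_4)=1+O(E)$, and then $\varphi(-v_4)=1+O(E)$. So $\varphi=1+O(E)$ on $[-v_4,v_1]$. The intermediate value theorem gives $v_1<m_1<m_2<v_2$ with $\varphi(m_j)=y_j$.

**Width of the corner.** Put $d=m_2-m_1=O(E)$, and suppose $d\ge E^2$. For a large constant $A$, set

$$\eta=A\sqrt d,\quad q=\sqrt{1-\eta^2},\quad z_1=(q,-\eta),\quad z_2=(q,\eta),\quad x=\frac{m_1+m_2}{2q},\quad y=\frac d{2\eta}.$$

The vector $(x,y)$ has margin $m_j$ at $z_j$. Fix $p>0$ with $\Lambda/(2y_1)+\Lambda/(2y_2)+2p<1$, and define $\alpha_1,\alpha_2$ by

$$q(\alpha_1+\alpha_2)=\Lambda x,\qquad\eta(\alpha_2-\alpha_1)=\Lambda y-p\big(\varphi(y)-\varphi(-y)\big).$$

Since $y/\eta=1/(2A^2)$ and $E/\eta\le1/A$, we have $\alpha_j=\Lambda/2+O(1/A+A^2E)$, with an implied constant independent of $A$.

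Give mass $\alpha_j/y_j$ to $z_j$ and mass $p$ to each of $(0,\pm1)$. For $A$ large and then $E$ small, the total is below one and $\alpha_j/y_j\ge\Lambda/(2q^2)$. By (5), the smoothed solution is $(x,y)$. The SVM solution is $(1/q,0)$, because its margins at $z_1,z_2$ equal one, the contributions of $(0,\pm1)$ cancel, and

$$\Lambda(1/q,0)=\frac{\Lambda}{2q^2}(z_1+z_2).$$

Now (6) with $V(m)=|m|$ gives $2py+\sum_j(\alpha_j/y_j)(m_j-1)\le E$. Hence $\sqrt d/(2A)=y=O(E)$. □

### Appendix C: A two-parameter family of distributions

Fix smooth functions $p_+,p_-\ge0$, compactly supported in $(\Lambda,1)$ and $(-1/6,0)$ respectively, with $\int zp_\pm(z)\,dz=\pm\Lambda$. Then $\Lambda<\int p_+<1$. For $|a-1|\le2L$ and $0\le g\le L$, let

$$\mu_{a,g}=\big((a+L)p_++Lp_-\big)dz+\Lambda g\,\delta_1+(\text{remaining mass})\,\delta_0 .$$

The constant $L\in(0,1/10)$ is chosen so small that these are probability measures, $L\int p_-\le\Lambda/4$, and $(1+4L)\max\operatorname{supp}p_+<1$. The mean of $\mu_{a,g}$ is $\Lambda(a+g)$, and its SVM solution is

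$$G(a,g)=\min\{\max\{a,1\},\,a+g\}.$$

Let $F(a,g)$ be the smoothed solution, which is $C^r$ by the implicit function theorem. Put

$$J=[1-L,1+L],\qquad\rho=L/(t-1).$$

**Lemma 3.** *For $a\in J$ and $0\le g\le L$,*

$$F(a,g)=G(a,g)+O(E),\qquad Q(\rho\partial_a)F(a,g)=G(a+\rho,g)+O(E). \tag{7}$$

*Moreover, there are $X\in C^2(J)$ and $Y\in C^1(J)$ such that*

$$F\big(X(f)-gY(f),\,g\big)=f\qquad(f\in J,\ 0\le g\le L/4), \tag{8}$$

*where $X(f)-f=O(E)$ in $C^2(J)$, $Y=\varphi+O(E)$, $-CE\le Y\le1+CE$ and $Y'\le CE$.*

**Proof.** The first estimate in (7) follows from (6), and holds for all $|a-1|\le2L$.

For the second, take $\lfloor t/2\rfloor$ folds equal to $\mu_{a-L,g}$, as many equal to $\mu_{a+L,g}$, and one equal to $\mu_{a,g}$ if $t$ is odd. Each of the first two types makes up at least a third of the folds. Since $\mu_{a,g}$ is affine in $a$, their paths are $F(a\pm u\rho,g)$, and their errors are

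$$e_\pm=Q(\pm\rho\partial_a)F(a,g)-G(a\pm\rho,g).$$

The extra fold has error $O(E)$.

We first check that the approximate predictors are positive. Use $V(m)=\min\{\max\{m,0\},\Lambda/2\}$. Since $G>1/2$, the exact score of fold $i$ is $\frac\Lambda2\mu_i(z>0)$. A positive predictor scores no more than this. A nonpositive predictor scores at most $\frac\Lambda2\mu_i(z<0)$, which is smaller by a constant. For small $E$, the latter is impossible for the first two types, and the extra fold has predictor $F>0$.

The losses $V(m)=\max\{-m,0\}$ and $V(m)=m$ now give

$$e_++e_-=O(E),\qquad(a+g-L)e_++(a+g+L)e_-=O(E).$$

Hence $e_+=O(E)$, which proves (7).

Next put $\psi_\pm(f)=\Lambda^{-1}\int z\varphi(zf)p_\pm(z)\,dz$. Substituting $m=zf$ gives

$$\psi_\pm(f)\mp1=\Lambda^{-1}\int(\varphi(m)-1)\,mf^{-2}p_\pm(m/f)\,dm .$$

By Lemma 1, this is $O(E)$ in $C^2[1-3L,1+3L]$, since derivatives fall only on $f^{-2}p_\pm(m/f)$. On this interval, (5) reads $a=X(f)-gY(f)$, where

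$$X=\frac{f-L\psi_-}{\psi_+}-L,\qquad Y=\frac{\varphi}{\psi_+}.$$

At $(a,g)=(1+2L,L)$ we have $F=1+2L+O(E)$, so this equation gives $\varphi(F)=O(E)$. By monotonicity, $-CE\le\varphi\le1+CE$ on $J$. Together with $\varphi'\le0$, this yields the estimates on $X$ and $Y$. For $f\in J$ and $g\le L/4$, the number $X(f)-gY(f)$ is at distance less than $L/2$ from $f$. It is therefore an admissible value of $a$, and (8) follows from uniqueness of the minimizer. □

### Appendix D: A bound on the multiplier

We use three classical inequalities (see [7]), all valid for complex-valued functions.

- **(I1)** Kolmogorov's inequality: on $\mathbb R$, $\|T'\|_\infty\le2\|T\|_\infty^{1-1/N}\|T^{(N)}\|_\infty^{1/N}$.
- **(I2)** A polynomial of degree at most $m$ bounded by one on $[0,1]$ has coefficients of modulus at most $6^m$. This follows from Bernstein's bound on ellipses and Cauchy's estimate on the unit circle.
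- **(I3)** A polynomial of degree at most $m$ bounded by one on $[-1,1]$ is bounded by $(2|x|)^m$ for real $|x|\ge1$.

Write $\hat k(\omega)=\int e^{\mathrm i\omega x}k(x)\,dx$, and likewise for measures, and let $D=d/dx$. The transform of $Q(-\rho D)k$ is $Q(\mathrm i\rho\omega)\hat k(\omega)$.

**Lemma 4.** *There are constants $H,C_0\ge1$, depending only on $\lambda$, with the following property. Put $\Delta=HE^2$. Let $\chi$ be a probability measure on $[-\sigma,\sigma]$, where $\Delta\le\sigma\le L/40$. Let $\omega_0\in\mathbb R$ and $M=|Q(\mathrm i\rho\omega_0)|$. Suppose that an integer $N\ge H$ satisfies*

$$\Delta|\omega_0|\le N,\qquad\sigma|\omega_0|\le e^N,\qquad\sup_\omega|Q(\mathrm i\rho\omega)\hat\chi(\omega-\omega_0)|\le e^NM .$$

*Then $M\le C_0^N(1+E\Omega)$, where $\Omega=\max\{|\omega_0|,N/\sigma\}$.*

**Proof.** We may assume $M>0$. Note that $\Delta\Omega\le N$ and $\sigma\Omega\le e^N$. The constants $C$ in this proof do not depend on $H$, or on the parameter $\theta$ introduced below.

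*Step 1: a test function.* Convolve $\chi$ with $3N+3$ uniform densities on $[-1/\Omega,1/\Omega]$ and with one $C^\infty$ density supported on that interval. Multiply the result by $e^{-\mathrm i\omega_0x}$, and call it $k$. Then $k$ is supported in $[-8\sigma,8\sigma]$, $\hat k(\omega_0)=1$, and

$$|\hat k(\omega_0+\xi)|\le|\hat\chi(\xi)|\max\{1,|\xi|/\Omega\}^{-3N-3}.$$

Put $W=Q(-\rho D)k$. Fourier inversion gives, for $0\le j\le3N+1$,

$$\|k^{(j)}\|_\infty\le(2\Omega)^j\Omega,\qquad\|W^{(j)}\|_\infty\le e^NM(2\Omega)^j\Omega. \tag{9}$$

Let $T=W^{(N)}$ and $\tau=\|T\|_\infty$. If $\Omega=|\omega_0|$, then $M\Omega^N=|\hat T(\omega_0)|\le16\sigma\tau$. If $\Omega=N/\sigma$, then integrating $T$ a total of $N$ times gives $M=|\hat W(\omega_0)|\le(16\sigma)^{N+1}\tau/N!$. In both cases,

$$M\Omega^{N+1}\le C^N\tau. \tag{10}$$

By (9), (10) and (I1),

$$\|W^{(j)}\|_\infty\le C^N\Omega^{j-N}\tau\quad(j\le3N+1),\qquad\|T'\|_\infty\le C\Omega\tau. \tag{11}$$

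*Step 2: accuracy bounds all moments of $Y$.* Let $|x_0-1|\le L/4$. For $0\le j\le N$ and $0\le g\le L/4$, define

$$U_j(g)=\int_JW^{(N+1-j)}\big(X(f)-gY(f)-x_0\big)\,df .$$

The map $f\mapsto X(f)-gY(f)$ has derivative at least $1/2$. Its image contains $[1-L/2,1+L/2]$, and hence the support of $k(\cdot-x_0)$. Changing variables by (8) and integrating by parts, we obtain

$$U_j(g)=\int W^{(N+1-j)}(a-x_0)\,\partial_aF\,da=-\int k^{(N+2-j)}(a-x_0)\,Q(\rho\partial_a)F\,da .$$

Since $G$ is 1-Lipschitz in $a$, (7) and (9) give

$$|U_j(g)|\le\|k^{(N+1-j)}\|_1+CE\|k^{(N+2-j)}\|_1\le C^N\Omega^{N+1-j}(1+E\Omega).$$

We can also differentiate the definition of $U_j$. The integrand vanishes outside an interval of length $32\sigma$, and $|Y|\le2$. So (11) gives

$$|U_j^{(2N)}(g)|\le C^N\Omega^{2N-j}\tau .$$

Let $0<\theta\le1$ and $h=\theta N/\Omega\le\sigma$. Apply (I2), rescaled to $[0,h]$, to the Taylor polynomial of $U_j$ of degree $2N-1$. Using $j!/h^j\le(\Omega/\theta)^j$, we get

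$$\begin{aligned}|U_j^{(j)}(0)|&\le36^N\Big(\frac\Omega\theta\Big)^j\Big(\|U_j\|_\infty+\frac{h^{2N}}{(2N)!}\|U_j^{(2N)}\|_\infty\Big)\\&\le(C/\theta)^N\Omega^{N+1}(1+E\Omega)+(C\theta)^N\tau .\end{aligned}$$

On the other hand, $U_j^{(j)}(0)=(-1)^j\int_JT'(X-x_0)Y^j\,df$. By (I2) again, every polynomial $B$ of degree at most $N$ with $|B|\le1$ on $[0,1]$ satisfies

$$\left|\int_JT'(X-x_0)B(Y)\,df\right|\le(C/\theta)^N\Omega^{N+1}(1+E\Omega)+(C\theta)^N\tau. \tag{12}$$

*Step 3: the corner makes one such integral large.* There is a polynomial $b\ge0$ of degree less than $N$ with

$$\int_{-2}^2b=1,\qquad\int_{-\eta}^{\eta}b\ge0.9,\qquad\eta=C/N .$$

Indeed, take the largest odd $q$ with $2q-2<N$ and normalize the polynomial $y^{-2}\sin^2(q\arcsin(y/2))$. Before normalization, its integral over $[-2,2]$ is at least $cq$, while the part with $|y|>\eta$ contributes at most $2/\eta$.

Let $I_0$ be the middle third of $[y_2,y_1]$, and take $H$ so large that $\eta<|I_0|/2$. For $y$ within $\eta$ of $I_0$, let $v(y)$ be the first point of $J$ at which $Y=y$. Since $Y=\varphi+O(E)$, this point exists and lies in $[m_1,m_2]$. It is decreasing in $y$. We have

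$$\int_{I_0}\big[v(y-\eta)-v(y+\eta)\big]dy\le2\eta(m_2-m_1),\qquad\int_{I_0}\int_Jb(Y(f)-y)\,df\,dy\le|J| .$$

By Markov's inequality and Lemma 1, there is $y_0\in I_0$ for which the interval $I=[v(y_0+\eta),v(y_0-\eta)]$ has length at most $CE^2/N$, and $\int_Jb(Y-y_0)\,df\le C$.

Put $B(y)=\int_{-2}^{y-y_0}b$, and define the signed measure $d\nu=-b(Y-y_0)Y'\,df$ on $J$. Then $\nu(I)\ge0.9$ and $\nu(J)\le1$. Since $Y'\le CE$, the negative part of $\nu$ has mass $O(E)$. Hence

$$|\nu|(J)\le1+O(E),\qquad|\nu|(J\setminus I)\le0.1+O(E).$$

Choose $x_*$ with $|T(x_*)|=\tau$, and set $x_0=X(v(y_0))-x_*$. Then $|x_0-1|\le8\sigma+O(E)\le L/4$. For $f\in I$, (11) gives

$$|T(X(f)-x_0)-T(x_*)|\le C\Omega\tau E^2/N\le C\tau/H\le\tau/10,$$

provided that $H$ is large. We now integrate by parts, using $X'=1+O(E)$ and $X''=O(E)$:

$$\int_JT'(X-x_0)B(Y)\,df=\int_JT(X-x_0)\,d\nu+O(E\tau).$$

The right side has modulus at least $(0.9-0.1-0.1-O(E))\tau\ge\tau/2$.

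Finally, fix $\theta$ so that $C\theta\le1/4$ in (12). Then $\tau\le C^N\Omega^{N+1}(1+E\Omega)$ with a new constant, and (10) completes the proof. □

### Appendix E: Proof of the lower bounds

We keep $\Delta=HE^2$, and assume that $E$ is small enough that $\Delta\le L/40$.

**Lower bound in Theorem 1.** If $\Delta>\rho/3$, then $E\ge ct^{-1/2}\ge ct^{-r/(2r-1)}$. Otherwise put $\omega_0=r/\Delta$, so that $\rho\omega_0\ge3r$. In the sum $Q(\mathrm i\rho\omega_0)=\sum_{s\le r}(\mathrm i\rho\omega_0)^s/s!$, each term has at least three times the modulus of the preceding one. Therefore

$$M\ge\frac{(\rho\omega_0)^r}{2\,r!}\ge\frac12\Big(\frac\rho\Delta\Big)^r,\qquad|Q(\mathrm i\rho(\omega_0+\xi))|\le3M\,2^r\max\{1,|\xi|/\omega_0\}^r .$$

Let $\chi$ be the $r$-fold convolution of the uniform distribution on $[-1/\omega_0,1/\omega_0]$. Lemma 4 applies with $\sigma=\Delta$ and $N=\lceil H+2\rceil r$, for which $\Omega=N/\Delta$. It gives

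$$(\rho/\Delta)^r\le2C_0^N(1+EN/\Delta)\le C^r/E .$$

Thus $\rho^r\le C^rE^{2r-1}$, and so $E\ge ct^{-r/(2r-1)}$. □

**Lower bound in Theorem 2.** Put $d=E+\Delta\log(er)$. It suffices to prove that $\rho\le Cd$, because then

$$E\ge c\min\left\{\frac1t,\frac1{\sqrt{t\log(er)}}\right\}\ge\frac c{\sqrt{t(t+\log r)}} .$$

Define

$$w(\omega)=(1+d|\omega|)(1+\Delta|\omega|/r)^r,$$

and note that $w(\omega+\xi)\le w(\omega)w(\xi)$. We use the standard construction of cutoffs by repeated convolution [9, Section 1.3]. Let $\chi_0$ be the convolution of the uniform distributions on $[-d,d]$ and on $[-2\Delta/j,2\Delta/j]$ for $1\le j\le r$. It is supported in $[-3d,3d]$. For $x\ge0$,

$$(1+x/r)^r\le\sum_{j=0}^r\frac{x^j}{j!}\le2\max_{0\le j\le r}\frac{(2x)^j}{j!}\le2\prod_{j=1}^r\max\{1,2x/j\}.$$

Hence $|\hat\chi_0|\le4/w$.

Fix an integer $A\ge2\log(2eC_0)$. Let $\chi$ be the $(A+4)$-fold convolution of $\chi_0$, and put $\sigma=3(A+4)d$. If $\sigma>L/40$, then $\rho\le L\le Cd$ and we are done. So assume $\sigma\le L/40$.

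Let $M_*$ be the maximum of $|Q(\mathrm i\rho\omega)|/w(\omega)^A$ on $|\omega|\le r/\Delta$, attained at $\omega_0$. By (I3) and the inequality $2x\le(1+x)^2$,

$$|Q(\mathrm i\rho\omega)|\le M_*w(\omega)^{A+2}\qquad\text{for all }\omega\in\mathbb R. \tag{13}$$

With $M=M_*w(\omega_0)^A$, it follows that

$$|Q(\mathrm i\rho\omega)\hat\chi(\omega-\omega_0)|\le4^{A+4}w(\omega_0)^2M .$$

Also $\Delta|\omega_0|\le2\log w(\omega_0)$, because $\Delta|\omega_0|\le r$, and $\sigma|\omega_0|\le3(A+4)w(\omega_0)$. So Lemma 4 applies with

$$N=\lceil2\log w(\omega_0)\rceil+\lceil H\rceil+2(A+4).$$

Since $E\Omega\le\sigma\Omega\le e^N$, it gives $M\le(2eC_0)^N\le Cw(\omega_0)^A$. Thus $M_*\le C$.

Now let $k$ be the convolution of $\chi$ with a $C^\infty$ density supported on $[-d,d]$, and put $W=Q(-\rho D)k$. Both functions are supported in $[-2\sigma,2\sigma]$ and have integral one. By (13), $|\hat W(\omega)|\le C(1+d|\omega|)^{-2}$. Hence $\|W\|_\infty\le C/d$ and $\|W\|_1\le C$. Integration by parts gives

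$$\int W(x)F(1+x,0)\,dx=\int k(x)\,\big[Q(\rho\partial_a)F\big](1+x,0)\,dx .$$

Since $G(a,0)=a$, (7) shows that the left side is $1+O(d)$ and the right side is $1+\rho+O(d)$. Therefore $\rho\le Cd$. □

### Appendix F: Proof of Proposition 1

Let $E>0$ be an upper bound on the discrepancy. The proof of Lemma 1 uses only identical folds, for which the paths are constant, and the continuity and monotonicity of $\varphi$. It therefore applies to the Huber loss, where $m_2-m_1=2\delta(y_1-y_2)$. This gives $E\ge c\sqrt\delta$.

Next let $\mu_a=\Lambda a\delta_1+(1-\Lambda a)\delta_0$, with $a$ slightly below $1-\delta$. Use folds $\mu_{a-L}$ and $\mu_{a+L}$, and one fold $\mu_a$ if $t$ is odd, as in Lemma 3. Near $u=0$, all margins lie in the linear part of the loss, and this persists under rational approximation of the masses. The Taylor predictions are therefore $a\pm\rho$ and $a$, for every $r\ge1$. The exact predictions are $\min\{a\pm\rho,1\}$ and $a$. Taking $V(m)=m$ and letting $a\uparrow1-\delta$ gives $E\ge c(\rho-\delta)$. Combined with the first bound, this gives $E\ge c(\sqrt\delta+1/t)$.

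For the 0–1 loss, take $x>0$ small. Put mass $\Lambda$ at $(1,0)$, mass $\Lambda x$ at $(0,1)$, and the rest at the origin. The SVM solution is $(1,x)$ and the Huber solution is $\big(\frac{1+\delta}{1+2\delta},x\big)$. They are not parallel, so some unit vector $v$ has positive inner product with the first and negative inner product with the second.

Move the mass at the origin to $\kappa v$. By continuity, the signs persist for small $\kappa>0$ and for nearby rational masses. With $t$ identical folds, all influence functions vanish. The exact CV error is then zero, while the approximate CV error equals the mass at $\kappa v$. This mass can be made arbitrarily close to $1-2\lambda$. □
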